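\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rmS}{\mathrm{S}}
\newcommand{\rmB}{\mathrm{B}}
\newcommand{\expost}{\textit{ex post}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{A Short Proof of Ex Post Impossibility\\ for Trading Networks with a Single Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the impossibility theorem of Osogami, Wasserkrug, and Shamash: if two players with non-trivial type spaces have a single potential trade, then dominant-strategy incentive compatibility, efficiency, \expost{} weak budget balance, and \expost{} individual rationality are incompatible. We prove it in one paragraph, by showing that at one profile the players can secure more than the trade is worth. The proof needs no lemma and no highest or lowest type. It invokes seven individual conditions implied by the four properties. We also show that, on every non-trivial instance with two types per player, dropping any one of the seven makes all the remaining conditions satisfiable. Hence no proof can invoke fewer.
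\end{abstract}

\section{Introduction}

A mechanism for a trading network decides, from the types declared by the firms, which trades take place and who pays how much. One would like it to have dominant-strategy incentive compatibility (DSIC), Efficiency, weak budget balance (WBB), and individual rationality (IR). \citet[Theorem~2]{OWS22} show that these cannot all hold \expost{} for one seller, one buyer, and one trade, provided that the type spaces are non-trivial (Definition~\ref{def:nontrivial}). This is why they turn to mechanisms that meet WBB and IR only in expectation.

Their proof has several stages. A separate lemma and theorem remove the payments between players. The highest and lowest types of each player are then selected, and the allocation is determined at the four resulting profiles. Four incentive inequalities are reduced to two equalities between payments, which are finally combined with IR and WBB.

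Our aim is to reach the same conclusion in a single step. Non-triviality supplies four numbers $a<b<c<d$, where $a,c$ are possible costs of the seller and $b,d$ are possible values of the buyer. At the profile $(a,d)$, the gain from trade is the length of $[a,d]$. The seller can secure the length of $[a,c]$, the buyer can secure the length of $[b,d]$, and these two intervals cover $[a,d]$ with an overlap.

\paragraph{Contributions}
First, we turn this observation into a complete proof of the theorem (Section~\ref{sec:imposs}). It applies directly to mechanisms with payments between players. It also covers type spaces without extreme elements, which the original proof, as written, does not. It uses seven individual conditions, where the original uses ten. Second, we show that these seven form the unique minimal inconsistent set of conditions on every non-trivial instance with two types per player (Theorem~\ref{thm:minimal}). Third, we note that the argument reaches every impossible instance with two players and a single trade (Theorem~\ref{thm:converse}). The proof of the impossibility theorem does not depend on the last two results.

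\paragraph{Related Work}
The closest argument is the one being simplified. \citet{OWS22} already derive their contradiction from IR at two profiles and WBB at a third, and we keep that choice of three profiles. We remove the extreme types, the preliminary reduction, two of the four incentive inequalities, and the use of Efficiency at the third profile. Our comparisons refer to the arXiv version of their paper; a conference version appeared as \citet{OWS23}.

That efficient trade may need a subsidy goes back to \citet{Vic61} and \citet{MS83}. For DSIC and interval type spaces, the textbook argument \citep{Nis07} first shows that payments must have the Groves form \citep{GL77,Hol79}, a step that fails for discrete types. Bounding a player's utility by letting it imitate a less favorable type is the standard information-rent argument, and we claim no credit for it. For instance, \citet[Section~6.2]{Har26} lets the buyer declare a value just above the seller's cost, which requires such a type to exist. \citet{Yen26} compares the sum of minimum rents with the surplus in networks with interval types. For discrete types, \citet{FSV16} study implementable bilateral trading rules, and \citet{KOM24} compute the minimum budget through shortest paths. The posted prices in Section~\ref{sec:tight} are classical \citep{HR87}.

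\section{Trading Networks with a Single Trade}
\label{sec:model}

We use the model of \citet{OWS22}, with a seller S, a buyer B, one trade $\omega$, and an independent party (IP). Since no trade is worth zero to both players, a type is a single number: the \emph{cost} $y=-v_\rmS(\{\omega\})$ for the seller, and the \emph{value} $z=v_\rmB(\{\omega\})$ for the buyer. The type spaces are arbitrary nonempty sets $Y,Z\subseteq\R$.

Given the declared types, a mechanism chooses whether to trade ($x=1$) or not ($x=0$), a price $\pi$ that B pays S if they trade, and payments $\tau_\rmS,\tau_\rmB\in\R$ to IP. We write $r=x\pi-\tau_\rmS$ for what the seller receives in total and $p=x\pi+\tau_\rmB$ for what the buyer pays in total. All of these are functions on $Y\times Z$. The utilities of S, B, and IP are $r-yx$, $zx-p$, and $\tau_\rmS+\tau_\rmB=p-r$, respectively. Under truthful declarations, the players thus get
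\begin{align*}
u_\rmS(y,z)=r(y,z)-y\,x(y,z),
\qquad
u_\rmB(y,z)=z\,x(y,z)-p(y,z).
\end{align*}
The four properties require the following for all $y,y'\in Y$ and $z,z'\in Z$:
\begin{description}
\item[DSIC:] $u_\rmS(y,z)\ge r(y',z)-y\,x(y',z)$ and $u_\rmB(y,z)\ge z\,x(y,z')-p(y,z')$.
\item[Efficiency:] $x(y,z)=1$ if $y<z$, and $x(y,z)=0$ if $y>z$.
\item[\textit{Ex post} WBB:] $p(y,z)\ge r(y,z)$.
\item[\textit{Ex post} IR:] $u_\rmS(y,z)\ge 0$ and $u_\rmB(y,z)\ge 0$.
\end{description}

\section{Impossibility}
\label{sec:imposs}

In this notation, the hypothesis of \citet[Definition~1]{OWS22} reads as follows.

\begin{definition}
\label{def:nontrivial}
The type spaces are non-trivial if i) some value is smaller than some cost, and ii) every cost is smaller than some value, and every value is larger than some cost.
\end{definition}

\begin{example}
Let $Y=\{0,2\}$ and $Z=\{1,3\}$, and suppose that the true types are $(0,3)$. Under Efficiency and IR, the seller can sell for at least $2$ by declaring cost $2$, and the buyer can buy for at most $1$ by declaring value $1$. To keep them truthful, a mechanism must give each a utility of at least $2$, out of a total gain of $3$.
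\end{example}

The general case is no harder. Formally,

\begin{theorem}[\citealp{OWS22}]
\label{thm:imposs}
If a trading network consists of two players with non-trivial type spaces and a single trade, then every mechanism violates at least one of DSIC, Efficiency, \expost{} WBB, and \expost{} IR.
\end{theorem}

\begin{proof}
By i), there are a value $b$ and a cost $c$ with $b<c$. By ii), there are a cost $a<b$ and a value $d>c$. Suppose that a mechanism has all four properties. At $(c,d)$, the players trade by Efficiency, so the seller receives at least $c$ by IR. A seller of cost $a$ can obtain this outcome by declaring $c$, so DSIC gives $u_\rmS(a,d)\ge c-a$. Likewise, at $(a,b)$ the players trade and the buyer pays at most $b$, so DSIC gives $u_\rmB(a,d)\ge d-b$. By WBB at $(a,d)$,
\begin{align*}
(c-a)+(d-b)\;\le\;u_\rmS(a,d)+u_\rmB(a,d)\;\le\;(d-a)\,x(a,d)\;\le\;d-a.
\end{align*}
Hence $c\le b$, a contradiction.
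\end{proof}

\section{Tightness}
\label{sec:tight}

We now ask whether the proof could use less, and whether it misses any impossible instance.

\subsection{No Condition Can Be Dropped}

With two types per player, non-triviality means exactly that $Y=\{a,c\}$ and $Z=\{b,d\}$ with $a<b<c<d$. The four properties then consist of 24 individual conditions. At each of the four profiles, there is one condition for Efficiency, one for WBB, and one per player for each of IR and DSIC. The proof of Theorem~\ref{thm:imposs} invokes seven of them:
\begin{enumerate}
\item Efficiency at $(c,d)$;
\item Efficiency at $(a,b)$;
\item IR of the seller at $(c,d)$;
\item DSIC of the seller at $(a,d)$;
\item WBB at $(a,d)$;
\item DSIC of the buyer at $(a,d)$;
\item IR of the buyer at $(a,b)$.
\end{enumerate}
Any proof of Theorem~\ref{thm:imposs} must cover these instances, and on them it must rely on all seven. Formally,

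\begin{theorem}
\label{thm:minimal}
Let $Y=\{a,c\}$ and $Z=\{b,d\}$ with $a<b<c<d$. For each of Conditions 1--7, some mechanism violates that condition and satisfies the other 23. Consequently, a subset of the 24 conditions is unsatisfiable if and only if it contains Conditions 1--7.
\end{theorem}

\begin{proof}
It suffices to specify $(x,r,p)$, since we may take $\pi=0$, $\tau_\rmS=-r$, and $\tau_\rmB=p$. We set $r=p=0$ whenever there is no trade.

For Condition 1, let the players trade at $r=p=b$ exactly when the seller declares $a$. The buyer cannot affect the outcome, and the seller wants to trade at this price exactly when its cost is $a$. Hence DSIC holds. IR and WBB hold because $a<b<d$ and $r=p$, and Efficiency fails only at $(c,d)$. For Condition 2, symmetrically, let them trade at $r=p=c$ exactly when the buyer declares $d$.

For Conditions 3--7, let the players trade at every profile except $(c,b)$, so that Efficiency holds. These five conditions become, in order, the five inequalities in
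\begin{align}
c\;\le\;r(c,d)\;\le\;r(a,d)\;\le\;p(a,d)\;\le\;p(a,b)\;\le\;b.
\label{eq:chain}
\end{align}
For $k\in\{0,\dots,4\}$, set the first $k$ of the four payments in \eqref{eq:chain} to $c$ and the others to $b$. Then exactly the $(k+1)$-st inequality fails. Complete the mechanism with $r(a,b)=b$ and $p(c,d)=c$.

We check the remaining conditions. At each profile with trade, $r$ and $p$ lie in $[b,c]$. This gives IR for a seller of cost $a$ and a buyer of value $d$ whenever they trade. It also gives WBB at $(a,b)$ and at $(c,d)$. At $(c,b)$, all utilities are zero. Against value $b$, the seller chooses between selling for $b$ and not trading, and truthfulness is optimal because $a<b<c$. Against cost $c$, the buyer chooses between buying for $c$ and not trading, and truthfulness is optimal because $b<c<d$. The last two DSIC conditions are $r(c,d)\ge r(a,d)$ and $p(a,d)\ge p(a,b)$, which hold because the four payments were chosen to be non-increasing.

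Thus a subset that omits one of Conditions 1--7 is satisfiable. A subset that contains all seven is unsatisfiable by the proof of Theorem~\ref{thm:imposs}.
\end{proof}

\subsection{No Impossible Instance Is Missed}

The proof of Theorem~\ref{thm:imposs} uses non-triviality only to find four interleaved types. When there are none, a posted price suffices. Formally,

\begin{theorem}
\label{thm:converse}
For two players and a single trade, some mechanism satisfies DSIC, Efficiency, \expost{} WBB, and \expost{} IR if and only if there are no $a,c\in Y$ and $b,d\in Z$ with $a<b<c<d$.
\end{theorem}

\begin{proof}
If such types exist, the proof of Theorem~\ref{thm:imposs} applies. Suppose that they do not. Let $Y^\star$ be the set of costs smaller than some value, and let $Z^\star$ be the set of values larger than some cost. If these sets are empty, the mechanism with no trade and no payment has the four properties. Otherwise both are nonempty, and the absence of interleaved types gives a number $P$ with $\sup Y^\star\le P\le\inf Z^\star$.

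Let the players trade at $r=p=P$ when they declare $(y,z)\in Y^\star\times Z^\star$, with no trade and no payment otherwise. They trade whenever $y<z$, and they trade only if $y\le P\le z$. This gives Efficiency and IR, and WBB holds with equality. The seller's declaration matters only if the buyer declares some $z\in Z^\star$. In that case, a seller with $y\in Y^\star$ has $y\le P$ and weakly prefers to trade, while a seller with $y\notin Y^\star$ has $y\ge z\ge P$ and weakly prefers not to. The argument for the buyer is symmetric, so DSIC holds.
\end{proof}

\section{Conclusion}

For two players and a single trade, \expost{} impossibility comes down to two overlapping claims on the same gain from trade. Adding these claims proves the theorem of \citet{OWS22} for arbitrary non-trivial type spaces, and on instances with two types per player it uses exactly the conditions that cannot be avoided. It would be interesting to know which networks with several trades admit a similarly small set of conflicting conditions.

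\end{document}
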